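\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{qu}[thm]{Question}

\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\sol}{Sol}
\DeclareMathOperator{\tw}{tw}
\newcommand{\calB}{\mathcal{B}}

\title{Optimal Savings for Decomposable Circuits of CSPs\\ with Bounded Variable Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much can be saved by branching, splitting into components and caching when counting the solutions of an $m$-variable $(d,k)$-CSP of variable frequency at most $r$. Such algorithms, including that of Kouck\'y, R\"odl and Talebanfard, build a decomposable circuit (for $d=2$, a DNNF) for the solution set. We show that for all fixed $d,k,r\ge2$ the worst-case size of these circuits is
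$$d^{(1-2^{1-r}-\Theta_r(1/\sqrt k))m+o(m)}.$$
The lower bound needs no determinism or fixed variable order, and it also holds for circuits with union and sumset gates over any abelian group structure on the alphabet. For fixed $r$, savings $2^{1-r}$ remain attainable for all $k\in o(m)$. Positive savings persist until $k/m$ reaches $r/(r^2-r+1)$, and this threshold is sharp if $r=2$ or $r-1$ is a prime power. For Boolean CSPs with $16\ln k\le r\le\sqrt k$ the optimal savings are $\Theta(\log k/k)$.
\end{abstract}

\section{Introduction}

A $(d,k)$-CSP has $m$ variables over an alphabet of size $d$ and constraints of arity at most $k$, given by their truth tables. Its {\it variable frequency} is the maximum number of constraints containing one variable. All solutions can be listed in roughly $d^m$ steps, and a bound of the form $d^{(1-\epsilon)m}$ is said to have {\it savings} $\epsilon$.

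Kouck\'y, R\"odl and Talebanfard~\cite{KRT} proved that bounded frequency gives savings which depend on neither $d$ nor $k$. For fixed frequency $r$ and $k\in o(\sqrt m)$ they decide satisfiability and count solutions with savings
$$\epsilon_r=(1-2^{-1/r})^r\le\left(\frac{\ln2}{r}\right)^r,$$
and they note that recursion doubles this value. Their algorithm branches on a balanced separator and solves the resulting components separately. They show that their separator bound is tight. This does not limit algorithms which decompose the instance differently, choose variables by inspecting the truth tables, or reuse solved subproblems.

These possibilities are captured by a standard model. A {\it decomposable circuit} builds the set of solutions from single values by unions and Cartesian products. Branching is a union, splitting into components is a product, and a cached subproblem is a gate which is used several times. Up to a polynomial factor, the running time of a counting algorithm of this kind is therefore at least the size of the smallest circuit (see~\cite{HD}). The circuits are known as DNNFs~\cite{Dar} when $d=2$ and as factorised representations~\cite{OZ} in database theory.

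Let $\kappa_{d,k,r}$ be the supremum of all $\delta$ such that the $m$-variable $(d,k)$-CSPs of frequency at most $r$ have decomposable circuits of size $O(d^{(1-\delta)m})$. In these terms \cite{KRT} gives $\kappa_{d,k,r}\ge2\epsilon_r$.

\begin{qu}
What are the best savings that depend only on $r$? That is, what is $\inf_{d,k}\kappa_{d,k,r}$?
\end{qu}

We show that the answer is $2^{1-r}$. It is the same for every single alphabet, and we also find the rate of convergence in $k$.

\begin{thm}[Main result]\label{thm:main}
For every $r\ge2$ there are $c_r,C_r>0$ such that for all $d,k\ge2$,
$$2^{1-r}+\frac{c_r}{\sqrt k}\le\kappa_{d,k,r}\le2^{1-r}+\frac{C_r}{\sqrt k}.$$
Moreover, for fixed $r$ and $k\in o(m)$, a decomposable circuit for an $m$-variable $(d,k)$-CSP of frequency at most $r$ can be constructed deterministically in time $d^{(1-2^{1-r})m+o(m)}$.
\end{thm}

For $r=2$, for example, the savings $2\epsilon_2\approx0.172$ can be raised to $1/2$ and no further. The construction is dynamic programming along a suitable ordering of the constraints. Our main contribution is the lower bound. It comes from a theorem which turns any pattern of variable occurrences into a hard instance.

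\begin{thm}[Circuit lower bound, informally stated]\label{thm:informal}
Fix $d\ge2$ and the scopes of $n$ constraints, each of size at most $k$. Let $\tw$ be the treewidth of the graph joining variables that share a scope. The constraints can be chosen so that every decomposable circuit for the solution set has size at least $d^{\tw+1}/(5k\log d)^{10n}$.
\end{thm}

The theorem loses no constant factor in front of the treewidth, even for $d=2$. Its additive loss in the exponent is $O(\log k)$ per constraint, and our instances have only $O(rm/k)$ constraints. The proof uses constraints which contain no sum of two large sets. At any gate, each constraint can then see many different assignments below the gate or many above it, but not both. We follow the circuit downwards until the constraints which see many assignments split into three groups, none of them dominant. The variables which are not internal to a group form a separator, and they take very few joint values there.

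\bigskip
\noindent{\bf Large arity and large frequency.} We also ask how far the two hypotheses of \cite{KRT} can be relaxed. For fixed $r$, let
$$\theta_r:=\frac{r}{r^2-r+1}.$$
We show that arity at most $(\theta_r-\eta)m$ guarantees circuits with savings $\Omega_r(\eta)$. At arity $\theta_rm$ there are instances which need size $d^m/(m\log d)^{O_r(1)}$, provided that $r=2$ or $r-1$ is a prime power (Theorem~\ref{thm:threshold}).

When $r$ is large compared with $\log k$, the term $2^{1-r}$ is negligible and the savings come from a different source, namely repeated subproblems. We prove that $\kappa_{2,k,r}=\Theta(\log k/k)$ for $16\ln k\le r\le\sqrt k$ (Theorem~\ref{thm:largefreq}).

\bigskip
\noindent{\bf Earlier lower bounds.} DNNF lower bounds of $2^{\Omega(m)}$ are known for sparse CNFs~\cite{BCMS14}, and bounds of $2^{\Omega(\tw)}$ for monotone CNFs of bounded arity and frequency~\cite{ACMS}. The usual tool is a cover by combinatorial rectangles~\cite{BCMS16}. Counting rectangles cannot prove Theorem~\ref{thm:main} for $r\ge3$, since for every bipartition of the variables the solution set is a union of at most $d^{m/2}$ rectangles.

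The closest work is by Berkholz and Vinall-Smeeth, who fix the scopes and let the alphabet grow. Using random relations without large bicliques, they obtain the optimal exponent for cliques~\cite{BV23} and the exponent $\Omega(\tw)$ for all structures of bounded arity~\cite{BV25}. Komarath, Pandey and Rahul~\cite{KPR} obtain the exponent $\tw+1$ for monotone circuits computing homomorphism polynomials. There one circuit must serve all truth tables, whereas our circuits may be tailored to the instance.

Our descent through the circuit is the thin set method of Gashkov and Sergeev~\cite{GS}, in the form given by Jukna~\cite{Juk}. They apply it to sets which contain no sum of two large sets. A dense solution set of bounded frequency and small arity never has this property, because of the separator theorem. We instead require it of each constraint separately and combine the local information by means of a bramble.

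\bigskip
\noindent{\bf Scope of the lower bounds.} Our bounds also hold for monotone arithmetic circuits for weighted counting and for $(\max,+)$ circuits which find the largest weight of a solution (Proposition~\ref{prp:monotone}). They say nothing about refuting unsatisfiable instances, or about algorithms which subtract. Indeed, by a recent preprint of Gaspers~\cite[Theorem 1]{Gas2}, which extends the recent subexponential algorithms for \#$k$-SAT, the solutions can be counted with $d^{o(m)}$ operations when $r$ is fixed and $k\in o(m)$. Theorem~\ref{thm:main} shows that for large $r$ and $k$ almost none of this gain is available to decomposition methods.

\section{Preliminaries}

We write $\log$ for the binary logarithm. Hypergraphs may have repeated edges, but no empty edges or isolated vertices. The {\it rank} of $H=(V,E)$ is the largest size of an edge. For $S\subseteq V$, $E(S)$ denotes the set of edges contained in $S$, and $E_v$ denotes the set of edges containing the vertex $v$. An edge is {\it cut} by $S$ if it meets both $S$ and $V\setminus S$.

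As in \cite{KRT}, the hypergraph $H_\Psi$ of a CSP $\Psi$ has the constraints as vertices, and each variable is identified with the edge formed by the constraints that contain it. Thus arity becomes vertex degree and frequency becomes rank. We assume that every constraint has a variable, and we put any unused variable into a trivial unary constraint. The alphabet is $\Sigma$ and the solution set is $\sol(\Psi)\subseteq\Sigma^E$. The projection from $\Sigma^E$ to $\Sigma^{E_v}$ is denoted by $\pi_v$.

\begin{defi}
In a {\it decomposable circuit} each gate computes a set of assignments to some set of variables. An input gate computes one assignment to one variable. Every other gate computes either the union of two sets on the same variables or the Cartesian product of two sets on disjoint variables. The {\it size} is the number of gates. A circuit {\it for} $\Psi$ computes $\sol(\Psi)$. By convention the empty set has a circuit of size $0$.
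\end{defi}

A DNNF with $t$ wires can be brought to this form with $O(mt)$ gates, by reducing the fan-in and adding missing variables below each disjunction. We prove lower bounds in a stronger model. For subsets of an abelian group let $X+Y=\{x+y:x\in X,\ y\in Y\}$.

\begin{defi}
Let $\Sigma$ be an abelian group. In a {\it sumset circuit} an input gate computes a singleton subset of $\Sigma^E$. Every other gate computes $X\cup Y$ or $X+Y$ from two earlier sets $X$ and $Y$.
\end{defi}

Padding partial assignments with zeros turns a decomposable circuit into a sumset circuit of the same size, whichever group structure is chosen. Sumset circuits may also add sets with overlapping supports.

A non-empty set $B\subseteq E$ is {\it connected} if any two of its edges are joined by a sequence of edges of $B$ in which consecutive edges intersect. Let $V(B)$ be the union of the edges in $B$. A {\it bramble} of $H$ is a family $\calB$ of connected sets such that $V(B)\cap V(B')\ne\emptyset$ for all $B,B'\in\calB$. Its {\it order} is the least size of a set $R\subseteq E$ which contains an edge of every member. These are exactly the brambles of the line graph $L(H)$, so their maximum order is $\tw(L(H))+1$ by the theorem of Seymour and Thomas~\cite{ST}. We need this fact only to phrase Theorem~\ref{thm:informal} in terms of treewidth.

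We use four more standard results.

\begin{lem}[Hoeffding~\cite{Hoe}]\label{lm:hoeffding}
Let $Z$ be a sum of $n$ values in $\{0,1\}$ which are independent, or are sampled without replacement from a finite population. Then for $a\ge0$ each of the events $Z\ge\ex Z+a$ and $Z\le\ex Z-a$ has probability at most $e^{-2a^2/n}$.
\end{lem}

\begin{lem}[Slepian~\cite{Sle}]\label{lm:slepian}
Let $(g_i)$ and $(h_i)$ be centered Gaussian vectors with unit variances and $\ex[g_ig_j]\ge\ex[h_ih_j]$ for all $i,j$. Then $\Pr[\max_ig_i\le z]\ge\Pr[\max_ih_i\le z]$ for every real $z$.
\end{lem}

\begin{lem}[Shearer~\cite{CGFS}]\label{lm:shearer}
If each element of $F$ lies in at least $q>0$ of the sets $F_1,\dots,F_n\subseteq F$, then every $X\subseteq\Sigma^F$ satisfies $|X|^q\le\prod_i|X_i|$, where $X_i$ is the projection of $X$ to $F_i$.
\end{lem}

\begin{lem}[F\"uredi~\cite{Fur}]\label{lm:furedi}
A hypergraph of rank at most $r$ with pairwise intersecting edges has fractional matching number at most $r-1+1/r$. In particular, if it has $M$ edges counted with multiplicity, then some vertex has degree at least $\theta_rM$.
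\end{lem}

\section{Hypergraph Ordering Theorem}

This section contains the facts about hypergraphs which we need. We first find good vertex orderings, then treat hypergraphs of linear degree, and finally construct the hypergraphs used in the lower bounds.

\begin{defi}
The {\it width} of an ordering $v_1,\dots,v_n$ of the vertices is the largest number of edges cut by a prefix $\{v_1,\dots,v_i\}$.
\end{defi}

\begin{thm}\label{thm:order}
Let $r,k\ge2$ and let $H$ have $m$ edges, rank at most $r$ and maximum degree at most $k$.
\begin{enumerate}
\item $H$ has an ordering of width at most $(1-2^{1-r})m+(r+2)(rk)^{1/3}m^{2/3}$. For fixed $r$ it can be found in deterministic polynomial time.
\item $H$ has an ordering of width at most $(1-2^{1-r}-c_r/\sqrt k)m+(r+2)rk\,m^{2/3}$, where $c_r:=2^{1-r}r\sqrt{r-1}/\pi$.
\end{enumerate}
\end{thm}

Both parts adapt known arguments. Ordering constraints at random is a standard device (compare \cite{BI}). The correlated labels in the second part are essentially those of R\"aty and Tomon~\cite{RT}, who prove the corresponding bound for a single bisection. Gaussian labels are used for path decompositions of graphs in \cite{Gas1}.

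\begin{proof}
Suppose that the vertices carry random labels $U_v$, each uniform in $(0,1)$, with the following properties for some $p$ and $\Lambda\ge1$.
\begin{itemize}
\item For each $u\in[0,1]$, each edge is cut by $\{v:U_v\le u\}$ with probability at most $p$.
\item For each edge $e$ and all but at most $\Lambda$ edges $f$, the labels on $e$ are independent of the labels on $f$.
\end{itemize}
We claim that some ordering has width at most
\begin{equation}\label{eq:width}
pm+(r+2)\Lambda^{1/3}m^{2/3}.
\end{equation}
This is trivial if $\Lambda>m$. Otherwise let $q=\lceil(m/\Lambda)^{1/3}\rceil\le2(m/\Lambda)^{1/3}$. Give $v$ the color $\lceil qU_v\rceil$ and sort the vertices by color. Let $Z_j$ count the edges whose smallest color is at most $j$ and whose largest color is at least $j$. A prefix ending in color $j$ cuts at most $Z_j$ edges.

An edge counted by $Z_j$ has a vertex of color $j$ or is cut by $\{v:U_v\le j/q\}$. Hence $\ex Z_j\le(p+r/q)m$. The variance of $Z_j$ is at most $\Lambda m$, so $Q:=\sum_j(Z_j-\ex Z_j)^2$ has expectation at most $q\Lambda m$. A coloring with $Q\le q\Lambda m$ gives width at most $pm+rm/q+\sqrt{q\Lambda m}$, which proves \eqref{eq:width}.

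For the first part take independent labels. We may set $\Lambda=rk$ and $p=1-2^{1-r}$, since $u^r+(1-u)^r\ge2^{1-r}$. The quantity $Q$ is a sum of $qm^2$ terms, each depending on at most $2r$ colors. The method of conditional expectations therefore finds a suitable coloring in time $m^{O(r)}$.

For the second part let $N(v)$ be the set of other vertices which share an edge with $v$, and let $b=(r-1)k\ge|N(v)|$. Take independent standard Gaussians $\xi_v,\zeta_v$ and put
$$g_v:=\frac1{\sqrt2}\left(\xi_v+\frac1{\sqrt b}\sum_{v'\in N(v)}\xi_{v'}+\sqrt{1-\frac{|N(v)|}{b}}\;\zeta_v\right).$$
Each $g_v$ is a standard Gaussian, and $\ex[g_vg_{v'}]\ge\rho:=1/\sqrt b$ for $v'\in N(v)$. Let $U_v=\Phi(g_v)$, where $\Phi$ is the Gaussian distribution function. The labels on $e$ and $f$ are independent unless $f$ has a vertex within distance two of $e$. As $r(1+b+b^2)k\le(rk)^3$, we may set $\Lambda=(rk)^3$.

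It remains to bound $p$. Fix a real threshold $z$. Let $h_i=\sqrt\rho\,\omega_0+\sqrt{1-\rho}\,\omega_i$ for $1\le i\le r$, where the $\omega_i$ are independent standard Gaussians, and let $P=\Pr[h_1\le z\mid\omega_0]$. We apply Lemma~\ref{lm:slepian} to $g$ and to $-g$. It shows that the values $g_v$ on an edge all lie on the same side of $z$ with probability at least
$$\ex[P^r+(1-P)^r]\ge2^{1-r}\left(1+\binom r2\ex[(2P-1)^2]\right).$$
The inequality follows by expanding in powers of $2P-1$, where only even powers survive.

Now $\ex[(2P-1)^2]=1-2\Pr[z\text{ lies between }h_1\text{ and }h_2]$. The last event says that $|h_1+h_2-2z|<|h_1-h_2|$. Since $h_1+h_2$ and $h_1-h_2$ are independent centered Gaussians, its probability is largest at $z=0$, where it equals $\arccos(\rho)/\pi$. Hence
$$\ex[(2P-1)^2]\ge\frac2\pi\arcsin\rho\ge\frac{2\rho}\pi.$$
So $p=1-2^{1-r}-c_r/\sqrt k$ is admissible, and \eqref{eq:width} finishes the proof.
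\end{proof}

When the degree is linear in $m$, the error terms above may exceed the savings. We can still find two large vertex-disjoint sets of edges. The peeling step below is borrowed from the spread approximation method~\cite{KZ}.

\begin{lem}\label{lm:pair}
For every $r\ge2$ there is $a_r>0$ with the following property. Let $0<\eta<\theta_r$, and let $H$ have $m$ edges, rank at most $r$ and maximum degree at most $(\theta_r-\eta)m$. Then some $S\subseteq V$ satisfies $|E(S)|\ge a_r\eta m$ and $|E(V\setminus S)|\ge a_r\eta m$.
\end{lem}

\begin{proof}
Let $\lambda=4^{-r-2}/r$ and start with $F=E$. While $|F|\ge\eta m$, take an inclusion-maximal set $T\subseteq V$ which is contained in at least $\lambda^{|T|}|F|$ edges of $F$. The empty set qualifies, so $T$ exists. Remove from $F$ all edges containing $T$.

This produces disjoint classes of edges $F_1,F_2,\dots$ with kernels $T_1,T_2,\dots$ of size at most $r$. Each class has at least $\lambda^r\eta m$ edges, and together they have more than $(1-\eta)m$ edges. By maximality, a vertex outside $T_i$ lies in fewer than $\lambda|F_i|$ edges of $F_i$.

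Suppose that $T_i\cap T_j\ne\emptyset$ for all $i,j$. Apply Lemma~\ref{lm:furedi} to the kernels, taking $T_i$ with multiplicity $|F_i|$. It gives a vertex whose degree in $H$ is at least $\theta_r(1-\eta)m>(\theta_r-\eta)m$, a contradiction. Hence $T_i\cap T_j=\emptyset$ for some $i$ and $j$, possibly equal.

Put $T_i$ inside $S$ and $T_j$ outside $S$, and place the other vertices by independent fair coins. Let $Z=|F_i\cap E(S)|$. At most $r\lambda|F_i|\le|F_i|/2$ edges of $F_i$ meet $T_j$, so $\ex Z\ge2^{-r-1}|F_i|$. An edge of $F_i$ shares a randomly placed vertex with at most $r\lambda|F_i|$ edges of $F_i$, so the variance of $Z$ is at most $r\lambda|F_i|^2/4$. By Chebyshev's inequality,
$$\Pr[Z<2^{-r-2}|F_i|]\le4^{r+1}r\lambda=1/4.$$
The same holds for $F_j$ and $V\setminus S$. Thus $a_r=2^{-r-2}\lambda^r$ works.
\end{proof}

We now construct hypergraphs with few vertices and a bramble whose order nearly matches Theorem~\ref{thm:order}. For $r=2$ the leading constant $1/2$ is already attained by complete graphs~\cite{HW}.

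\begin{lem}\label{lm:random}
Let $r\ge2$, $m\ge k\ge2$ and $n=\lceil2rm/k\rceil$. There is a hypergraph $H=(V,E)$ with $m$ edges, rank at most $r$ and maximum degree at most $k$, and a set $V_0\subseteq V$ of size $n$, such that:
\begin{enumerate}
\item $|V|\le3n$.
\item $H$ has a bramble of order at least $(1-2^{1-r})m-\sqrt{mn}-2n$.
\item If $r\ge16\ln k$, then for every $S\subseteq V_0$ with $|S|\le n/2$, all but at most $2n+48m/k$ edges have at least $r/4$ vertices in $V_0\setminus S$.
\end{enumerate}
\end{lem}

\begin{proof}
Note that $4\le2r\le n\le3rm/k$. Sample $m$ independent uniform $r$-subsets of an $n$-set $V_0$. We exclude three events.

First, call a sampled edge {\it bad} if it contains a vertex of degree more than $k$. The number of other edges through a given vertex of an edge has mean and variance at most $k/2$. By Chebyshev's inequality it is at least $k$ with probability at most $2/k$. The expected number of bad edges is thus at most $2rm/k\le n$. The probability that there are $2n$ or more is at most $1/2$.

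Second, fix a partition of $V_0$ into three possibly empty parts $S_1,S_2,S_3$, each of size at most $n/2$. An edge lies inside a part with probability at most $\sum_i(|S_i|/n)^r\le2^{1-r}$. By Lemma~\ref{lm:hoeffding} and a union bound, the probability that some such partition has more than $2^{1-r}m+\sqrt{mn}$ edges inside its parts is at most $3^ne^{-2n}<0.1$.

Third, suppose that $r\ge16\ln k$ and fix $S\subseteq V_0$ with $|S|\le n/2$. By Lemma~\ref{lm:hoeffding}, an edge has fewer than $r/4$ vertices outside $S$ with probability at most $e^{-r/8}$. Let $t=\lceil48m/k\rceil$. The probability that there are at least $t$ such edges is at most
$$\binom mt e^{-rt/8}\le(ke^{-r/8})^t\le e^{-rt/16}\le e^{-n}.$$
Summing over $S$ gives at most $(2/e)^n<0.3$.

Fix a sample which avoids these events. Replace each bad edge by a singleton edge on a new vertex of its own. All degrees are now at most $k$, and properties 1 and 3 hold.

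Let $\calB$ consist of the connected sets $B\subseteq E(V_0)$ with $|V(B)|>n/2$. This is a bramble. If $R$ meets all its members, then each component of $(V_0,E(V_0)\setminus R)$ has at most $n/2$ vertices. Starting from these components, merge the two smallest parts as long as there are at least four parts. We end with at most three parts, each of size at most $n/2$, and every edge of $E(V_0)\setminus R$ lies inside one of them. Therefore $m-2n-|R|\le2^{1-r}m+\sqrt{mn}$, which is property 2.
\end{proof}

\section{A Compilation Algorithm}

We turn an ordering $v_1,\dots,v_n$ of $H_\Psi$ into a circuit by the usual dynamic programming. Let $V_i=\{v_1,\dots,v_i\}$, let $C_i$ be the set of edges cut by $V_i$, and let $N_i=E(V_i)\setminus E(V_{i-1})$. The set $W_i:=C_{i-1}\cup E_{v_i}$ is the disjoint union of $C_i$ and $N_i$. The algorithm keeps a set $A_i(\alpha)$ for each $\alpha\in\Sigma^{C_i}$, and it implements unions and products by creating gates.

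\begin{algorithm}[h]
\caption{$\mathsf{Compile}(\Psi)$}
\begin{algorithmic}
\State Order the vertices of $H_\Psi$ as in Theorem~\ref{thm:order}.
\State Let $A_0(\emptyset)$ consist of the empty assignment, and let all other sets $A_i(\alpha)$ be empty.
\For{$i=1,\dots,n$}
\ForAll{$\beta\in\Sigma^{W_i}$ which satisfy the constraint $v_i$}
\State $A_i(\beta|_{C_i})\gets A_i(\beta|_{C_i})\cup\bigl(A_{i-1}(\beta|_{C_{i-1}})\times\{\beta|_{N_i}\}\bigr)$
\EndFor
\EndFor
\State \Return $A_n(\emptyset)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let $r\ge2$ be fixed and $k\in o(m)$. Given an $m$-variable $(d,k)$-CSP of frequency at most $r$, a decomposable circuit for it can be constructed deterministically in time $d^{(1-2^{1-r})m+o(m)}$. Furthermore $\kappa_{d,k,r}\ge2^{1-r}+c_r/\sqrt k$ for all $d,k\ge2$.
\end{thm}

\begin{proof}
By induction on $i$, after round $i$ the set $A_i(\alpha)$ consists of the assignments to $E(V_i)$ which together with $\alpha$ satisfy $v_1,\dots,v_i$. Hence the output is $\sol(\Psi)$. Empty sets, and sets consisting of the empty assignment, are stored as flags and need no gates.

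Each $\beta$ creates $O(k)$ gates. If the ordering has width $w$, then $|W_i|\le w+k$. As $n\le rm$, the circuit has size $O(rmk\,d^{w+k})$, and it is built in time $(m\log d)^{O(1)}d^{w+k}$. The two claims follow from the two parts of Theorem~\ref{thm:order}.
\end{proof}

\noindent{\bf Remark.} All unions are disjoint, so the circuit also counts the solutions. Unlike the algorithm of \cite{KRT}, this one uses exponential space.

\medskip
Two simpler constructions cover linear arity and large frequency.

\begin{prop}\label{prp:linear}
Let $r\ge2$ and $0<\eta<\theta_r$. Every $m$-variable $(d,k)$-CSP with frequency at most $r$ and $k\le(\theta_r-\eta)m$ has a decomposable circuit of size $O(m\,d^{(1-a_r\eta)m})$.
\end{prop}

\begin{proof}
Lemma~\ref{lm:pair} gives two disjoint sets of $a=\lceil a_r\eta m\rceil$ variables such that no constraint meets both. Branch on the other $m-2a$ variables. In each branch the solutions form a product of two sets of at most $d^a$ assignments, which we list. This takes $O(m\,d^{m-2a}d^a)$ gates.
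\end{proof}

The second construction uses Shannon's idea~\cite{Sha} of computing every possible subfunction only once.

\begin{prop}\label{prp:share}
If $k\ge2^{14}$ and $r\le\sqrt k$, then $\kappa_{2,k,r}=\Omega(\log k/k)$, with an absolute implied constant.
\end{prop}

\begin{proof}
While two constraints have arity at most $k/2$, replace them by their conjunction. This does not increase the frequency, and it leaves $n\le2rm/k+1\le2m/\sqrt k+1$ constraints.

Let $j=\lfloor(\log k)/4\rfloor$ and $p=j/(16ek)$. Select each variable independently with probability $p$. Keep a selected variable if each of its constraints contains fewer than $j$ other selected variables. A selected variable is lost with probability at most $r\binom kjp^j\le r16^{-j}\le16/\sqrt k<1/2$. Hence there is a set $F$ of $\lceil pm/2\rceil$ variables which has at most $j$ variables in each constraint.

For large $m$ we have $|F|\le m/4$ and $n2^j\le2mk^{-1/4}+k^{1/4}\le m/4$. After the variables outside $F$ are assigned, the remaining CSP is described by $n$ truth tables of at most $2^j$ bits each. So at most $2^{m/4}$ different CSPs on $F$ arise. List the solutions of each of them once, using $O(m2^{m/2})$ gates in total. Then take the union, over all assignments outside $F$, of the product of the assignment with the appropriate list. The total size is $O(m2^{m-|F|})$, which gives savings $p/2$.
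\end{proof}

\section{Lower Bounds for Sumset Circuits}

Throughout this section $\Sigma$ is an arbitrary abelian group of order $d\ge2$. For a given $k\ge1$ put
$$\ell:=\lceil2k\log d\rceil+2\le5k\log d\qquad\text{and}\qquad K:=\ell^3.$$

\begin{defi}
A subset $T$ of an abelian group is {\it thin} if there are no sets $A,B$ with $|A|,|B|\ge K$ and $A+B\subseteq T$.
\end{defi}

It is well known that random sets contain no large sumsets (see e.g.~\cite{Mra}). The following simple version is enough for us.

\begin{lem}\label{lm:thin}
Every abelian group $G$ of order at most $d^k$ has a thin subset of size at least $|G|/2$.
\end{lem}

\begin{proof}
Suppose that $|A|,|B|\ge K$, and take any $A'\subseteq A$ of size $\ell$. Choose $b_1,\dots,b_\ell\in B$ one at a time so that the translates $A'+b_i$ are disjoint. This is possible because each chosen element excludes at most $|A'-A'|\le\ell^2$ elements of $B$. Thus a set which is not thin contains a set $A'+B'$ with $|A'|=|B'|=\ell$ and $|A'+B'|=\ell^2$.

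A uniformly random $T\subseteq G$ contains such a set with probability at most $d^{2k\ell}2^{-\ell^2}\le2^{-2\ell}<1/2$. It has size at least $|G|/2$ with probability at least $1/2$.
\end{proof}

\begin{lem}\label{lm:instance}
Let $H=(V,E)$ have $m$ edges and maximum degree at most $k$. There is a $(d,k)$-CSP $\Psi$ with $H_\Psi=H$ and $|\sol(\Psi)|\ge2^{-|V|}d^m$ in which each constraint $v$ accepts a thin subset of $\Sigma^{E_v}$.
\end{lem}

\begin{proof}
Take a set from Lemma~\ref{lm:thin} for each $v$ and translate it by an independent uniform element of $\Sigma^{E_v}$. Translates of thin sets are thin. A fixed assignment satisfies all constraints with probability at least $2^{-|V|}$, so some choice of translates gives enough solutions.
\end{proof}

We call such a $\Psi$ a {\it thin CSP on $H$}. For $X\subseteq\Sigma^E$, the constraints which see many assignments in $X$ form the set
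$$S(X):=\{v\in V:|\pi_v(X)|\ge K\}.$$
Each $\pi_v$ is a group homomorphism. So for a thin CSP and non-empty sets $X,Y$,
\begin{equation}\label{eq:disjoint}
X+Y\subseteq\sol(\Psi)\quad\Longrightarrow\quad S(X)\cap S(Y)=\emptyset.
\end{equation}
An element $x\in X$ is determined by its coordinates in $E(S(X))$ together with the projections $\pi_v(x)$ for $v\notin S(X)$. Therefore
\begin{equation}\label{eq:count}
|X|\le K^{|V|}d^{|E(S(X))|}.
\end{equation}

The next lemma is the argument of \cite{GS,Juk}, with an arbitrary notion of heaviness in place of cardinality.

\begin{lem}\label{lm:cover}
Let $Z\subseteq\Sigma^E$. Suppose that each non-empty subset of $\Sigma^E$ is declared heavy or light, so that singletons are light and no two heavy sets $X,Y$ satisfy $X+Y\subseteq Z$. If a sumset circuit of size $t$ computes $Z'\subseteq Z$, then $Z'$ is covered by at most $2t$ sets of the form $X_1+X_2+X_3\subseteq Z$ with $X_1,X_2,X_3$ light.
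\end{lem}

\begin{proof}
If $Z'$ is light, use $Z'+\{0\}+\{0\}$. So assume that $Z'$ is heavy. For a gate $g$ let $X_g$ be the set which it computes, and let
$$Y_g:=\{y\in\Sigma^E:X_g+y\subseteq Z\}.$$
Call $g$ heavy or light according to $X_g$. Consider a heavy gate $g$ with $Y_g\ne\emptyset$. Then $Y_g$ is light. Also $g$ is not an input, so it has children $g_1,g_2$. We put the following sets into the cover.
\begin{itemize}
\item If $g$ is a union gate, we take $X_{g_i}+Y_g+\{0\}$ for each light child $g_i$.
\item If $g$ is a sum gate with two light children, we take $X_{g_1}+X_{g_2}+Y_g$.
\end{itemize}
These are at most $2t$ sets of the required form.

Given $z\in Z'$, we walk down from the output gate, maintaining that the current gate $g$ is heavy and $z\in X_g+Y_g$. This holds at the output, where $0\in Y_g$.

At a union gate, $z\in X_{g_i}+Y_g$ for some $i$. If $g_i$ is light, then $z$ is covered. Otherwise we move to $g_i$, which is allowed since $Y_g\subseteq Y_{g_i}$. At a sum gate, $z=x_1+x_2+y$ with $x_i\in X_{g_i}$ and $y\in Y_g$. If both children are light, then $z$ is covered. If, say, $g_1$ is heavy, then $x_2+y\in Y_{g_1}$ and we move to $g_1$. The walk cannot reach an input, so $z$ is covered at some step.
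\end{proof}

We can now prove the precise form of Theorem~\ref{thm:informal}. It applies even to circuits which produce only a part of the solution set.

\begin{thm}\label{thm:bramble}
Let $H=(V,E)$ have maximum degree at most $k$ and a bramble of order $w$, and let $\Psi$ be a thin CSP on $H$. A sumset circuit which computes a set $Z'\subseteq\sol(\Psi)$ with $|Z'|\ge\gamma|\sol(\Psi)|$ has size at least
$$\frac{\gamma\,d^w}{(5k\log d)^{10|V|}}.$$
\end{thm}

\begin{proof}
Let $\calB$ be the bramble, $n=|V|$ and $m=|E|$. Declare $X$ heavy if $B\subseteq E(S(X))$ for some $B\in\calB$. Singletons have $S(X)=\emptyset$ and are light. If $X$ and $Y$ are heavy, then $S(X)$ and $S(Y)$ intersect by the definition of a bramble, so $X+Y\not\subseteq\sol(\Psi)$ by \eqref{eq:disjoint}. Thus Lemma~\ref{lm:cover} applies with $Z=\sol(\Psi)$.

Consider light sets with $X_1+X_2+X_3\subseteq\sol(\Psi)$, and let $S_i=S(X_i)$. Translating a set does not change $S(\cdot)$. Applying \eqref{eq:disjoint} to $X_1$ and $X_2+x_3$ for some $x_3\in X_3$ gives $S_1\cap S_2=\emptyset$. By symmetry the three sets $S_i$ are pairwise disjoint.

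We claim that $R:=E\setminus(E(S_1)\cup E(S_2)\cup E(S_3))$ meets every $B\in\calB$. Edges from different sets $E(S_i)$ do not intersect. So a connected set $B$ which avoids $R$ lies in a single $E(S_i)$, and then $X_i$ is heavy, a contradiction. Hence $|R|\ge w$, and \eqref{eq:count} yields
$$|X_1+X_2+X_3|\le|X_1||X_2||X_3|\le K^{3n}d^{m-w}.$$
If the circuit has size $t$, it follows that
$$\gamma2^{-n}d^m\le|Z'|\le2tK^{3n}d^{m-w}.$$
Thus $t\ge\gamma d^w/(4K^3)^n$. Finally $4K^3=4\ell^9\le(5k\log d)^{10}$.
\end{proof}

\begin{cor}\label{cor:lower}
For all $d,r\ge2$ and $m\ge k\ge2$ there is an $m$-variable $(d,k)$-CSP of frequency at most $r$ whose solution set requires sumset circuits of size at least $d^{(1-2^{1-r}-\delta)m}$, where
$$\delta=2\sqrt{\frac rk}+\frac{100r\log(10k)}k.$$
\end{cor}

\begin{proof}
Take a thin CSP on the hypergraph of Lemma~\ref{lm:random}. There $n\le3rm/k$. So the bramble has order at least $(1-2^{1-r}-2\sqrt{r/k}-6r/k)m$, and $|V|\le9rm/k$. Since $\log_d(5k\log d)\le\log(10k)$, the denominator in Theorem~\ref{thm:bramble} is at most $d^{90rm\log(10k)/k}$. Apply that theorem with $\gamma=1$.
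\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:upper} gives the algorithm and the left inequality. Decomposable circuits are sumset circuits, so Corollary~\ref{cor:lower} gives $\kappa_{d,k,r}\le2^{1-r}+\delta$. As $\log(10k)=O(\sqrt k)$, we have $\delta\le C_r/\sqrt k$ with $C_r=O(r)$.
\end{proof}

The same method shows that the other two constructions of the previous section are optimal.

\begin{thm}\label{thm:threshold}
Let $d,r\ge2$, and consider $m$-variable $(d,k)$-CSPs of frequency at most $r$.
\begin{enumerate}
\item If $k\le(\theta_r-\eta)m$ with $0<\eta<\theta_r$, then every such CSP has a decomposable circuit of size $O(m\,d^{(1-a_r\eta)m})$.
\item Suppose that $r=2$ or $r-1$ is a prime power, and that $r^2-r+1$ divides $m$. Then some such CSP with $k=\theta_rm$ requires sumset circuits of size at least $d^m/(5m\log d)^{10r^2}$.
\end{enumerate}
\end{thm}

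\begin{proof}
The first part is Proposition~\ref{prp:linear}. For the second take a projective plane of order $r-1$, or a triangle if $r=2$. It has $r^2-r+1$ points and equally many lines, with $r$ points on each line and $r$ lines through each point. Repeat every line $m/(r^2-r+1)$ times. The resulting hypergraph has rank $r$, degree $\theta_rm$ and fewer than $r^2$ vertices. Any two of its edges intersect, so the one-element sets of edges form a bramble of order $m$. Apply Theorem~\ref{thm:bramble}.
\end{proof}

\begin{thm}\label{thm:largefreq}
If $k\ge2$ and $16\ln k\le r\le\sqrt k$, then $\kappa_{2,k,r}=\Theta(\log k/k)$, with absolute implied constants.
\end{thm}

\begin{proof}
The hypothesis forces $k>2^{14}$, so Proposition~\ref{prp:share} gives one direction. For the other we may assume that $r=\lceil16\ln k\rceil$, since $\kappa_{2,k,r}$ does not increase with $r$. For $m\ge k$, let $\Psi$ be a Boolean thin CSP on the hypergraph of Lemma~\ref{lm:random}. Here $n\le3rm/k=O(m\log k/k)$ and $|\sol(\Psi)|\ge2^{m-3n}$.

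This time declare $X$ heavy if $|S(X)\cap V_0|>n/2$. By \eqref{eq:disjoint}, Lemma~\ref{lm:cover} applies. Let $X$ be light, and let $F$ be the set of edges with at least $r/4$ vertices in $V_0\setminus S(X)$. Property 3 of Lemma~\ref{lm:random} gives $|E\setminus F|\le2n+48m/k$. The sets $E_v\cap F$ with $v\in V_0\setminus S(X)$ cover each element of $F$ at least $r/4$ times, and the projection of $X$ to each of them has fewer than $K$ elements. By Lemma~\ref{lm:shearer}, the projection of $X$ to $F$ has at most $K^{4n/r}$ elements. Since $K\le(5k)^3$,
$$\log|X|\le\frac{4n}r\log K+2n+\frac{48m}k=O\left(\frac{m\log k}k\right).$$
Each set in the cover of Lemma~\ref{lm:cover} therefore has $2^{O(m\log k/k)}$ elements. So every sumset circuit for $\sol(\Psi)$ has size at least $2^{(1-O(\log k/k))m}$.
\end{proof}

Finally we transfer the bounds to weighted problems. Introduce a weight $y_{e,a}$ for each variable $e$ and each value $a\in\Sigma$.

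\begin{prop}\label{prp:monotone}
Let $\Psi$ be satisfiable. Suppose that there is a circuit of size $t$ and fan-in two of one of the following kinds:
\begin{enumerate}
\item a $(+,\times)$ circuit with positive constants computing the polynomial $\sum_{x\in\sol(\Psi)}\prod_ey_{e,x_e}$;
\item a $(\max,+)$ circuit without constants computing $\max_{x\in\sol(\Psi)}\sum_ey_{e,x_e}$ for all real weights.
\end{enumerate}
Then $\sol(\Psi)$ has a sumset circuit of size $t$.
\end{prop}

\begin{proof}
We use the standard translation (see \cite{Juk}). Let $Q\subseteq\{0,1\}^{E\times\Sigma}$ be the set of indicator vectors of the solutions. Replace each weight by the corresponding unit vector and each constant by the zero vector. Replace the first operation of the circuit by union and the second by sumset. The circuit now produces a finite set $P$ of integer vectors.

In the first case $P$ is the set of exponent vectors of the polynomial, so $P=Q$. In the second case every linear function has the same maximum on $P$ and on $Q$, so the two sets have the same convex hull. The points of $Q$ are the vertices of this hull and also its only integer points, so again $P=Q$.

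Now apply to every gate the homomorphism $\mathbb Z^{E\times\Sigma}\to\Sigma^E$ which sends the unit vector of $(e,a)$ to the vector with $a$ in coordinate $e$ and zeros elsewhere. It commutes with unions and sumsets, and it maps $Q$ onto $\sol(\Psi)$.
\end{proof}

\section{Conclusion}

For decomposable circuits, the savings of \cite{KRT} can be improved from $2(1-2^{-1/r})^r$ to $2^{1-r}$, and no larger value holds for all arities. The obstruction exists over every alphabet, and it survives nondeterminism, unlimited caching and sums of overlapping sets. We leave the following problems open.

\begin{enumerate}
\item Decide whether $\sqrt k\,(\kappa_{d,k,r}-2^{1-r})$ converges as $k\to\infty$, and whether random hypergraphs determine the limit.
\item Find the order of $\kappa_{2,k,r}$ when $r$ is close to $\log k$, and when $r$ is much larger than $k$.
\item Find the optimal savings of unrestricted resolution on unsatisfiable Boolean CSPs of frequency $r$.
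\end{enumerate}

\begin{thebibliography}{BCMS16}

\bibitem[ACMS20]{ACMS} A.~Amarilli, F.~Capelli, M.~Monet and P.~Senellart. Connecting knowledge compilation classes and width parameters. {\it Theory Comput. Syst.} 64, 2020.

\bibitem[BI10]{BI} E.~Ben-Sasson and R.~Impagliazzo. Random CNF's are hard for the polynomial calculus. {\it Comput. Complex.} 19, 2010.

\bibitem[BV23]{BV23} C.~Berkholz and H.~Vinall-Smeeth. A dichotomy for succinct representations of homomorphisms. In {\it ICALP}, 2023.

\bibitem[BV25]{BV25} C.~Berkholz and H.~Vinall-Smeeth. Factorised representations of join queries: tight bounds and a new dichotomy. arXiv:2503.20438, 2025.

\bibitem[BCMS14]{BCMS14} S.~Bova, F.~Capelli, S.~Mengel and F.~Slivovsky. A strongly exponential separation of DNNFs from CNF formulas. arXiv:1411.1995, 2014.

\bibitem[BCMS16]{BCMS16} S.~Bova, F.~Capelli, S.~Mengel and F.~Slivovsky. Knowledge compilation meets communication complexity. In {\it IJCAI}, 2016.

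\bibitem[CGFS86]{CGFS} F.~R.~K. Chung, R.~L. Graham, P.~Frankl and J.~B. Shearer. Some intersection theorems for ordered sets and graphs. {\it J. Combin. Theory Ser. A} 43, 1986.

\bibitem[Dar01]{Dar} A.~Darwiche. Decomposable negation normal form. {\it J. ACM} 48, 2001.

\bibitem[F\"ur81]{Fur} Z.~F\"uredi. Maximum degree and fractional matchings in uniform hypergraphs. {\it Combinatorica} 1, 1981.

\bibitem[GS12]{GS} S.~B. Gashkov and I.~S. Sergeev. A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. {\it Sb. Math.} 203, 2012.

\bibitem[Gas26a]{Gas1} S.~Gaspers. Path decompositions of sparse graphs via Gaussian sweeps and faster exponential algorithms. arXiv:2611.05146, 2026.

\bibitem[Gas26b]{Gas2} S.~Gaspers. A refutation of \#ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699, 2026.

\bibitem[HW12]{HW} D.~J. Harvey and D.~R. Wood. Treewidth of the line graph of complete and complete multipartite graphs. arXiv:1210.8205, 2012.

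\bibitem[Hoe63]{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} 58, 1963.

\bibitem[HD07]{HD} J.~Huang and A.~Darwiche. The language of search. {\it J. Artif. Intell. Res.} 29, 2007.

\bibitem[Juk16]{Juk} S.~Jukna. Tropical complexity, Sidon sets, and dynamic programming. {\it SIAM J. Discrete Math.} 30, 2016.

\bibitem[KPR22]{KPR} B.~Komarath, A.~Pandey and C.~S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. In {\it ICALP}, 2022.

\bibitem[KRT21]{KRT} M.~Kouck\'y, V.~R\"odl and N.~Talebanfard. A separator theorem for hypergraphs and a CSP-SAT algorithm. {\it Log. Methods Comput. Sci.} 17(4), paper 17, 2021.

\bibitem[KZ24]{KZ} A.~Kupavskii and D.~Zakharov. Spread approximations for forbidden intersections problems. {\it Adv. Math.} 445, 2024.

\bibitem[Mra16]{Mra} R.~Mrazovi\'c. Extractors in Paley graphs: a random model. {\it European J. Combin.} 54, 2016.

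\bibitem[OZ15]{OZ} D.~Olteanu and J.~Z\'avodn\'y. Size bounds for factorised representations of query results. {\it ACM Trans. Database Syst.} 40, 2015.

\bibitem[RT24]{RT} E.~R\"aty and I.~Tomon. Bisection width, discrepancy, and eigenvalues of hypergraphs. arXiv:2409.15140, 2024.

\bibitem[ST93]{ST} P.~D. Seymour and R.~Thomas. Graph searching and a min-max theorem for tree-width. {\it J. Combin. Theory Ser. B} 58, 1993.

\bibitem[Sha49]{Sha} C.~E. Shannon. The synthesis of two-terminal switching circuits. {\it Bell System Tech. J.} 28, 1949.

\bibitem[Sle62]{Sle} D.~Slepian. The one-sided barrier problem for Gaussian noise. {\it Bell System Tech. J.} 41, 1962.

\end{thebibliography}

\end{document}
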